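# Log-Star Many Batches Are Necessary and Sufficient in Bayesian Bernoulli Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how often a Bayesian decision maker has to look at its data. The arms are Bernoulli with arbitrary independent priors, the horizon is $n$, and the benchmark is the expected reward of the Bayes-optimal online policy. We prove that $O_\varepsilon(\log^* n)$ equal batches retain a $1-\varepsilon$ fraction of this reward, for any priors and any number of arms. Conversely, on an instance with identical two-point priors, $\log^* n-O_\varepsilon(1)$ batches retain at most an $\varepsilon$ fraction, even if their sizes are chosen adaptively. The largest batch size or feedback delay that is harmless on every instance is therefore of order $n/\log^* n$. The proof runs a slow copy of the online optimum and charges the slowdown to a slightly shorter horizon.

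## 1 Introduction

**Background and motivation.** A platform that tests many alternatives seldom revises its decisions after every response. If it has a prior for each alternative, the natural benchmark is the Bayes-optimal online policy, and one would like to know how many revisions are needed to come close to it. Regret bounds leave this question open for two reasons.

- The alternatives may outnumber the pulls, in which case a bound of order $\sqrt{Kn}$ is vacuous.
- Successes may be so rare that an additive error exceeds the whole attainable reward.

For minimax regret, about $\log\log n$ batches are needed and suffice (Perchet et al., 2016; Gao et al., 2019). For identifying a best arm with optimal sample complexity, the answer is about $\log^*K$ rounds (Agarwal et al., 2017; Jin et al., 2019). The Bayesian problem with delays was studied by Guha, Munagala and Pál (2010) and Guha and Munagala (2013). For general likelihoods, they approximate the best delayed policy within a factor 3 when delays are at most $\sqrt n/50$, and within a larger constant when they are at most $n/(48\log n)$. Related delayed and batched models have recently been considered by Guha (2026) and Dughmi et al. (2026). In stochastic optimization, block-adaptive policies lose only a factor $1-\varepsilon$ (Bhalgat et al., 2011; Li and Yuan, 2013; Fu et al., 2018). There, each item is used once, whereas an arm can be paused and resumed arbitrarily often.

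These results do not determine how much delay the Bayes-optimal reward can tolerate. Our slow copy of the online optimum echoes Provodin et al. (2021), who view a batched policy as a slow version of an online policy and bound it by online play over a shorter horizon. Their argument concerns two arms and assumes that more information improves the policy. The Bayes value function has a similar property automatically.

**Main contribution.** We show that $\Theta(\log^* n)$ batches are necessary and sufficient in the Bernoulli model. For this model, the admissible delay grows from order $n/\log n$ to the optimal order $n/\log^* n$, the constant-factor loss becomes $1-\varepsilon$, and the benchmark is the optimum without delay. The policy is computable in polynomial time whenever the optimal reward exceeds a constant.

## 2 Problem formulation

There are $K$ arms with independent random means $\theta_a\in[0,1]$ and known priors. Given the means, pulls of arm $a$ return independent Bernoulli$(\theta_a)$ rewards. We picture these outcomes as written in advance on one tape per arm. A policy that pulls arm $a$ a total of $N_a$ times earns $\mathbb E\sum_a\theta_aN_a$.

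### 2.1 Batch policies and their value

Let $V_n$ be the largest expected reward of an online policy with $n$ pulls. An *$R$-round policy* chooses at most $R$ successive lists of pulls. The content and length of a list may depend on earlier lists' outcomes and on private randomness. Let $V_n^{(R)}$ be the best reward of such a policy with at most $n$ pulls.

With *batch size* $b$, outcomes are released after every $b$ pulls. With *delay* $d$, the outcome of pull $t$ can be used from pull $t+d$ onward. We write $\log^*x$ for the number of applications of $\log_2$ that bring $x$ down to at most 1.

The law of $n$ outcomes depends only on the first $n$ moments of each prior. By Carathéodory's theorem, we may therefore assume that the priors have finite support.

### 2.2 Auxiliary lemmas

We use two models. In the *plain* model, an arm's state records its numbers of successes and failures, and is frozen after $n$ pulls. In the *$h$-revealing* model, the $h$-th pull also reveals $\theta_a$, and the state is then terminal. Earlier revelation can simulate later revelation or none, so it cannot lower the optimal value.

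In either model, the posterior mean $r(s)$ of an arm in state $s$ is a martingale. Let $W_m(\mathbf s)$ be the optimal reward from $m$ pulls, starting at the joint state $\mathbf s$. For a scale $v>0$, define
$$g(s)=\max_\tau\mathbb E_s\big[(r(s_\tau)/v-1)^+-\tau/n\big],\qquad \Pi(\mathbf s)=\prod_a(1+g(s_a)),$$
where $\tau$ ranges over stopping times of one arm. Let $G(v)$ be the sum of $g$ over the initial states. The first part of the next lemma follows the Lagrangian argument of Guha and Munagala (2013).

**Lemma 2.1.**

1. *If $G(v)>1$, the optimal reward at horizon $n$ exceeds $nv/4$.*
2. *One pull raises $g$ by at most $1/n$ in expectation, and multiplies $\Pi$ by at most $1+1/n$ in expectation. If $G(v)\le1$, then $\mathbb E\max_a r(s_a)\le3v$ and $\mathbb E\Pi\le e^2$ after any adaptive sequence of at most $n$ pulls.*
3. *For $m\le n$, we have $W_m(\mathbf s)\le m\big(\max_a r(s_a)+2v+v\sqrt{2\Pi(\mathbf s)}\big)$.*
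4. *A free pull does not decrease the expectation of $W_m(\mathbf s)$.*

*Proof.* Measure rewards in units of $v$.

1. Let $\tau_a$ attain $g$, let $I_a=\mathbf 1\{r(s_{\tau_a})>1\}$, and put $c=\sum_a\mathbb E[I_a+\tau_a/n]$. Then $\sum_a\mathbb E[\theta_aI_a]=G+c$. Keep each arm independently with probability $p=1/(2+2c)$. Run the kept arms in turn, stopping arm $a$ at $\tau_a$ if $I_a=0$ and continuing to the horizon otherwise. The time left when we reach arm $a$ is independent of that arm and has mean at least $n-pcn\ge n/2$. The reward is thus at least $p(n/2)(G+c)>n/4$.

2. The first claim is the Bellman inequality for $g$. The others follow from it, from $r\le1+g$, and from $\Pi\le e^{G}$ initially.

3. Let $a^*$ maximize $g(s_a)$ and put $\Gamma=\sum_{a\ne a^*}g(s_a)$. At any later time, the largest posterior mean is at most $r(s_{a^*})+1+\sum_{a\ne a^*}g(s_a)$. Its expectation is therefore at most the current value of $r(s_{a^*})+2+\Gamma$. Finally, $\Gamma^2\le2\sum_{a<a'}g(s_a)g(s_{a'})\le2\Pi$.

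4. Use induction on $m$. If the optimal first action is another arm, the two pulls commute. If it is the same arm, moving from $s$ to $s'$ and then to $s''$, then
$$W_m(s)=\mathbb E[r(s')+W_{m-1}(s')]\le\mathbb E[r(s')+W_{m-1}(s'')]\le\mathbb EW_m(s').\qquad\square$$

Assume $V_n>0$ throughout. In the plain model with $v=4V_n/n$, part 1 gives $G(v)\le1$. Truncating an optimal policy and using part 2 yields
$$V_{n-k}\ge(1-12k/n)V_n.\tag{1}$$

The second lemma adapts the elimination schemes of Agarwal et al. (2017) and Jin et al. (2019) to relative error.

**Lemma 2.2.** *For each $\alpha\in(0,1)$ there is $A_0(\alpha)\ge1$ with the following property. Given $v\in(0,1]$ and $k$ arms, a procedure with at most $\log^*k+1$ rounds and $A_0k/v$ pulls returns an arm $\hat a$ and a number $\hat Y$. For every fixed vector of means with maximum $Y$,*
$$\mathbb E[Y-\theta_{\hat a}]\le2\alpha(Y+v),\qquad\mathbb E|\hat Y-\theta_{\hat a}|\le\alpha(Y+v).$$

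*Proof.* Put $t_1=1$, $t_{j+1}=2^{t_j}$ and $k_j=\lceil k/(8^{j-1}t_j)\rceil$. While $k_j\ge2$, pull each of the $k_j$ survivors $\lceil c4^jt_j/v\rceil$ times and keep the $k_{j+1}$ best empirical means of that round. Here $c\ge1$ depends only on $\alpha$. This takes at most $\log^*k$ rounds and $32ck/v$ pulls.

Let $Y_j$ be the best surviving mean, and put $x=\alpha2^{-j}(Y_j+v)/2$. By Bernstein's inequality, a given arm deviates by $x$ in a given direction with probability at most $p_j=\exp(-c\alpha^2t_j/12)$. An arm with mean above $Y_j-2x$ survives unless the best arm falls below $Y_j-x$, or at least $k_{j+1}$ arms with mean at most $Y_j-2x$ reach $Y_j-x$. By Markov's inequality, this failure has probability at most
$$p_j(1+k_j/k_{j+1})\le p_j(1+16\cdot2^{t_j})\le\alpha2^{-j}$$
for large $c$. Summing over $j$ proves the first bound. For the second, let $\hat Y$ average $\lceil1/(\alpha^2v)\rceil$ fresh pulls of the winner. $\square$

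## 3 Lower and upper bounds

Intuitively, prompt feedback serves two purposes. It tells us when to abandon an arm, and it lets one arm's outcome change how we treat the others. The theorem shows that both can be served with very few updates.

**Theorem 3.1.** *For every $\varepsilon\in(0,1)$ there is a constant $C=C(\varepsilon)$ such that the following hold. Put $R^*=C(1+\log^*\min\{K,n\})$.*

1. *For all independent priors, $V_n^{(R)}\ge(1-\varepsilon)V_n$ whenever $R\ge R^*$. The same reward is attainable with any batch size or delay of at most $n/R^*$. If the priors have finite support with rational data and $V_n\ge C$, such policies can be computed in time polynomial in $n$ and the input size, for fixed $\varepsilon$.*
2. *For every $n$ there are $K=n$ arms with identical two-point priors such that $V_n^{(R)}\le\varepsilon V_n$ whenever*
$$R<\log^*n-\log^*(120/\varepsilon).$$

A policy with batch size $b$, or with delay $b$, is an $\lceil n/b\rceil$-round policy. Part 2 therefore applies to both settings. Over a constant-factor range of batch sizes, the worst-case fraction of reward retained falls from $1-\varepsilon$ to $\varepsilon$.

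## 4 Analysis of the upper bound

### 4.1 Sketch of the proof

**Within a stage.** We grant an oracle that reveals the mean of an arm once it has been pulled often or looks promising. Only a bounded number of these revelations substantially improve the best known mean. A slow copy of the online optimum ignores such events until the end of a stage, and wastes at most one stage on each.

**Between stages.** Only a rounded best mean has to pass from one stage to the next. Each arm has little influence on it. As a result, any adaptive strategy can be matched by one whose arms act separately within each stage.

**From stages to rounds.** Separate arms can run in parallel. Lemma 2.2 replaces the oracle and is the only source of the factor $\log^*$.

### 4.2 A policy with a few extra pulls

**Proposition 4.1.** *Let $1/\varepsilon\ge3$ be an integer. Some policy with $O_\varepsilon(1+\log^*\min\{K,n\})$ rounds and at most $(1+\varepsilon)n$ pulls earns $(1-O(\varepsilon))V_n$.*

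Constants in $O(\cdot)$ are absolute. Set
$$H=\varepsilon^{-2},\quad J=\varepsilon^{-3},\quad L=\varepsilon^{-7},\quad A=A_0(\gamma)/\gamma,\quad C_0=2A/\gamma^3,$$
where $\gamma>0$ will be sufficiently small in terms of $\varepsilon$. We write $o(1)$ for a quantity that tends to zero with $\gamma$, for fixed $\varepsilon$, uniformly over instances.

For $v=1,\frac12,\frac14,\dots$, compute $G(v)$ in the $\lceil A/v\rceil$-revealing model. Fix the last $v$ before $G$ first exceeds 1, and put $h=\lceil A/v\rceil$. Let $W$ be the optimal reward in the $h$-revealing model. Lemma 2.1 gives
$$V_n\le W,\qquad nv/8\le W\le3nv.\tag{2}$$

**The case $nv<C_0$.** Here $V_n\le3C_0$. Follow a deterministic optimal policy until its $m$-th success, where $m=\lceil3C_0/\varepsilon^2\rceil$. Then switch permanently to the arm with the largest posterior mean. The switch has probability $p\le\varepsilon^2$. Lemma 2.1, in the plain model at scale $4V_n/n$, and Cauchy–Schwarz bound the loss by $4V_n(2p+\sqrt{2e^2p})=O(\varepsilon V_n)$.

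We simulate this policy using stored observations, as in Joulani et al. (2013). Let $\ell=\lceil\varepsilon n/m\rceil$. In each round, request the next $\ell$ unknown tape entries that the policy would read before switching if all unknown entries were failures. Request fewer if it would switch or finish first.

If the requested entries are all failures, the policy reads them all. Otherwise it reads a new success, and at most $\ell-1$ entries are wasted. The second case occurs at most $m$ times. With one last round for the pulls after the switch, we use at most $m/\varepsilon+m+2$ rounds and $(1+\varepsilon)n$ pulls. This proves the proposition in this case.

**The case $nv\ge C_0$.** Now $h/n\le\gamma^3$. From here on, means and rewards are measured in units of $v$. Thus a pull from $s$ succeeds with probability $vr(s)$, and a success is worth $1/v$.

The *levels* are $0,\varepsilon,2\varepsilon,\dots,H$. For a level $y<H$, define
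$$\psi_y(s)=\mathbb P(\theta\ge y+\varepsilon\mid s)+\mathbb E[(\theta-H)^+\mid s].$$
A state is *live* at level $y$ if it is nonterminal and $\psi_y(s)<\gamma$. A live state has $r(s)\le H+1$ and remains live at higher levels below $H$.

A *move* pulls a live arm. If the new state is not live, the arm *retires* and its mean is revealed for free. The move is a *record* if this mean is at least $y+\varepsilon$. For a move from $s$, we use the following quantities.

- $q_z(s)$ is the probability of retiring with $\theta\ge z$, for levels $z>y$, and $q=q_{y+\varepsilon}$.
- $\beta(s)=\mathbb E[(\theta-H)^+\mathbf 1\{\text{retires}\}]$.
- $\kappa=q+\beta$ is the *load* of the move.
- $P^0$ is the transition law conditioned on no record.

Since $\psi_y$ is a martingale, $\psi_y=\kappa+(1-q)P^0\psi_y$, where retired arms contribute zero to $P^0\psi_y$. It follows that
$$\kappa<\gamma,\qquad\mathbb P(\text{the move retires the arm before its $h$-th pull})\le\kappa/\gamma,\qquad\psi_y-P^0\psi_y\ge\kappa/2.\tag{3}$$
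In particular, an arm moving according to $P^0$ accumulates expected load at most $2\gamma$.

*The opening.* Put $k=\lceil\gamma^{-2}\rceil$. Let $y_0$ be the smallest level at which at most $k$ initial states are not live, or $H$ if there is none. Let $\mathcal A_0$ contain those arms and, if $y_0>0$, also $k$ arms that are not live at level $y_0-\varepsilon$. Reveal their means, and let $Y_0$ be the maximum, with $Y_0=0$ if $\mathcal A_0$ is empty.

An arm with $\mathbb E(\theta-H)^+\ge\gamma/2$ has $g\ge\gamma/2-h/n\ge\gamma/4$. There are therefore at most $4/\gamma$ such arms. Each of the other arms chosen at level $y_0-\varepsilon$ reaches $y_0$ with probability at least $\gamma/2$. Hence
$$\mathbb P(Y_0<y_0)\le e^{2-k\gamma/2}=o(1).$$
Revealing $\mathcal A_0$ takes at most $2kh\le n$ pulls, so $\mathbb EY_0\le3$. Consequently $y_0\le4<H$.

*The stage game.* The starting level is the larger of $y_0$ and the largest level not exceeding $Y_0$. The game ends at level $H$ or after $L$ stages.

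In a stage, the player adaptively makes at most $w=\lfloor n/L\rfloor$ moves, of total load at most $\varepsilon$. Every move is drawn from $P^0$. Afterwards, each move is independently *flagged* with probability $q(s)$. A flag carries a value distributed as $\theta$ given a record. Flags leave the arms' states unchanged, but raise the level to the largest level not exceeding a flag value.

Let $N$ be the total number of moves and $y^*$ the final level. Let $B$ be the sum of $(\theta-H)^+$ over flags, or $Y_0-H$ if the game ends at the opening. The payoff is
$$\sum_{\text{moves}}r(s)+(n-N)(y^*+B).\tag{4}$$
Write $U$ for its optimal expectation.

We will use one coupling twice. Interpret an arm's first flag as a record that retires it, and discard its later moves. The remaining moves, which we call *genuine*, have exactly the law of unconditioned moves.

**Step 1 (Within a stage).** We show that $U\ge W-O(\varepsilon n)$.

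Maintain the genuine state $\mathbf s$ and a counter $m$, initially $n$. In each stage, simulate optimal online play from $(m,\mathbf s)$, assuming that no record occurs. A step on a live arm is a move. A step on an arm with known mean needs no move. Stop after $w$ steps or when the load reaches $\varepsilon/2$.

Once the flags are drawn, *count* the steps up to and including the first flagged move, or all steps if there is no flag. Decrease $m$ by the number counted. Treat later genuine moves as free information. Bellman's equation and Lemma 2.1(4) give, at the end of the game,
$$W\le\mathbb E\Big[\sum_{\text{counted steps}}r+W_m(\mathbf s)\Big].\tag{5}$$

By (3), a genuine move amounts to at most $1+h\kappa/\gamma$ pulls in expectation. There are at most $n$ moves, their total load is at most $\varepsilon L$, and the opening adds at most $2kh$ pulls. Lemma 2.1(2) therefore gives $\mathbb E\Pi\le e^3$ at the end. Discarded moves have expected load at most $2\gamma\varepsilon L=o(1)$. Since $\Pi\ge\max_a r(s_a)$ and $\Pi\ge\sum_ag(s_a)$, we obtain
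$$\mathbb EB=O(1),\qquad\mathbb P(y^*=H)=O(1/H).\tag{6}$$

Let $X$ be the number of counted steps on arms with known means. Each earns at most $y^*+\varepsilon$. At most $J$ stages contain a flag, so $n-N\ge X+m-Jw$. Also, $\max_a r(s_a)\le H+1+B$ at the end. Combining (4), (5) and Lemma 2.1(3),
$$W-U\le\varepsilon n+Jw\,\mathbb E(H+B)+\mathbb E\big[m(H-y^*+3+\sqrt{2\Pi})\big].\tag{7}$$
The middle term is $O(\varepsilon^2n)$. On $\{y^*=H\}$, the last term contributes $O(\varepsilon n)$ by (6) and Cauchy–Schwarz.

It remains to consider $m'=m\mathbf 1\{y^*<H\}$. A stage with fewer than $w$ counted steps either contains a flag or has counted load at least $\varepsilon/2$. The expected counted load is at most $J+e^3$: its $q$-part counts first flags, and its $\beta$-part is at most $\mathbb E\Pi$. Hence
$$\mathbb Em'\le L+w\big(J+2(J+e^3)/\varepsilon\big)=O(\varepsilon^3n).$$
The remaining contribution to (7) is at most $(H+3)\mathbb Em'+\sqrt{2e^3n\,\mathbb Em'}=O(\varepsilon n)$.

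**Step 2 (Between stages).** Fix a starting level below $H$. The possible level histories form a tree $\mathcal T$, whose nodes are stages. Its size depends only on $\varepsilon$. Associate with a move at node $u$ the vector
$$f_u(s)=\big(1/n,\ r(s)/n,\ \beta(s),\ (q_z(s))_z\big).$$

Run any strategy on all branches of $\mathcal T$. At the end of a node, copy the history to each child, sample the flags conditionally on that child's level, and continue independently in each child. Make no moves below a child of conditional probability zero. Let $F_u$ sum $f_u$ over the moves at $u$, and write $F=(F_u)_u\in\mathbb R_+^D$. The constraints on a stage place $F$ in a bounded set $\mathcal D$ depending only on $\varepsilon$ and the starting level.

Given the moves at $u$, the next level is below $z$ with probability $\prod(1-q_z)=e^{-F_{u,z}}+o(1)$. Use these exponentials to define the probability $p_u(F)$ of reaching a node, and the probability $p_\omega(F)$ of a complete level history $\omega$. Let $\nu$ and $\rho$ denote the sums of the first and second coordinates along a path, and let $y_\omega$ be the final level. The expected payoff is $n\,\mathbb E\Psi(F)+o(n)$, where
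$$\Psi(F)=\sum_\omega p_\omega(F)\big[\rho_\omega+(1-\nu_\omega)y_\omega\big]+\sum_up_u(F)(1-\nu_u)F_{u,\beta}.\tag{8}$$
The last sum accounts for $B$, since a value above $H$ ends the game. The function $\Psi$ is smooth and does not depend on the priors.

Call a strategy *separable* if each arm decides when to move using only the node, its own history and its own random bits. Such a strategy may ignore the constraints on a stage. Let $\mathcal C$ be the compact convex set of means $\mathbb EF$ of separable strategies, and let $\sigma$ be its support function. We claim that every strategy obeying the constraints satisfies
$$\operatorname{dist}_1(F,\mathcal C)=o(1)\quad\text{with probability }1-o(1).\tag{9}$$

Consider one arm following its own rule. Let $F^a$ be its contribution and put $X_a=\|F^a\|_1$. Order its moves depth first. By (3), the conditional expectation of the remaining contribution, including the current move, is always at most
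$$\gamma_1=|\mathcal T|\big((H+2)h/n+2J\gamma\big)=o(1).$$
Expanding $X_a^j$ over ordered tuples of moves and conditioning successively gives
$$\mathbb EX_a^j\le j!\,\gamma_1^{j-1}\mathbb EX_a.\tag{10}$$

For $\lambda\in\mathbb R^D$, set $\chi_u=1$ on retired arms, and on live states define
$$\chi_u(s)=\max\Big\{\prod_{u'\text{ child of }u}\chi_{u'}(s),\ \ e^{\langle\lambda_u,f_u(s)\rangle}P^0\chi_u(s)\Big\}.$$
Only one arm moves at a time. Thus, within node $u$, the product of $\prod_a\chi_u(s_a)$ and the accumulated factors $e^{\langle\lambda_u,f_u\rangle}$ is a supermartingale. The children are conditionally independent, so induction on the tree yields
$$\mathbb Ee^{\langle\lambda,F\rangle}\le\prod_a\chi_{\rm root}(s_a).$$
Each factor equals $\mathbb Ee^{\langle\lambda,F^a\rangle}$ for some single-arm rule. If $\|\lambda\|_\infty\le\Lambda\le1/(2\gamma_1)$, then (10) bounds that factor by $1+\mathbb E\langle\lambda,F^a\rangle+2\Lambda^2\gamma_1\mathbb EX_a$. Therefore
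$$\mathbb Ee^{\langle\lambda,F\rangle}\le\exp\sigma(\lambda+2\Lambda^2\gamma_1\mathbf 1).$$

Put $\zeta=1/\lceil\gamma_1^{-1/4}\rceil$ and $t=\zeta/(8\gamma_1)$. For $x\in[-1,1]^D$, take $\lambda=t(x-\zeta\mathbf 1)$ and $\Lambda=2t$. Markov's inequality gives
$$\mathbb P\big(\langle x,F\rangle>\sigma(x)+\zeta\|F\|_1+\zeta\big)\le e^{-\zeta^2/(8\gamma_1)}.$$
Take a union bound over the $(2/\zeta+1)^D$ grid points of spacing $\zeta$. Since $\mathcal C\subset\mathbb R_+^D$, rounding any $x$ down to the grid cannot increase $\sigma(x)$. With probability $1-o(1)$, we conclude that
$$\operatorname{dist}_1(F,\mathcal C)=\max_{x\in[-1,1]^D}\big(\langle x,F\rangle-\sigma(x)\big)\le\zeta(1+2\|F\|_1).$$
This proves (9).

Apply (9) to an optimal strategy. For each starting level, we obtain a separable strategy whose mean $\bar F$ is within $o(1)$ of $\mathcal D$. Moreover, $n\Psi(\bar F)$ is at least the optimal payoff from that level, minus $o(n)$.

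**Step 3 (From stages to rounds).** We now define the real policy. Apply Lemma 2.2 to $\mathcal A_0$ with $\alpha=\gamma$. Draw *surrogate means* for these arms from their posteriors, and use them to compute the starting level.

In each stage, every unretired arm follows its rule from Step 2 on its real tape. At the end of the stage, apply Lemma 2.2 to the newly retired arms, draw their surrogate means, and update the level. When the game ends after $N$ moves, make $(n-N)^+$ pulls of the retired arm with the largest posterior mean, if there is one. Halt if any round would exceed the budget $(1+\varepsilon)n$.

*Rounds.* Fix the rules' random bits and divide each tape into blocks of length $\ell=\lceil\gamma/v\rceil$. Suppose that a rule needs an unknown entry. If no success has been seen in its block, request the entries of that block that the rule would read in this stage if all were failures. Otherwise request the rest of the block, up to entry $h$.

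All arms do this in parallel. A block needs at most two rounds in a stage, so the moves of a stage take at most $2(h/\ell+1)\le4A/\gamma+2$ rounds. Unread entries occur only in blocks where a success was read. If $S$ successes are read, at most $(\ell-1)S$ pulls are wasted. Including Lemma 2.2, the policy uses $O_\varepsilon(1+\log^*\min\{K,n\})$ rounds.

*Surrogates.* After its surrogate is drawn, an arm provides no further observation that the policy uses. The observations and surrogates therefore have the same joint law as the observations and true means would have if the latter were revealed. We analyze this revealing version, and account for halting below.

Let $Y_j$ be the largest mean retired in stage $j$, including the opening, and let $\hat r_j$ be the posterior mean of the selected arm. Lemma 2.2 and Jensen's inequality give
$$\mathbb E(Y_j-\hat r_j)^+\le4\gamma\,\mathbb E(Y_j+1)=o(1).$$
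Here $\mathbb EY_j=O_\varepsilon(1)$, because $\mathbb EY_0\le3$ and the expected load is bounded. Put $Y=\max_jY_j$. Up to $o(n)$, the real reward is at least
$$\mathbb E\big[\mathbf 1\{\text{no halt}\}\,\big(S/v+(n-N)^+Y\big)\big].\tag{11}$$

*Reward.* Fix a starting level below $H$ and a level history $\omega$. Let every arm follow its rule along $\omega$, whether or not those levels occur. These runs are independent. Each is the $P^0$-run cut at its first flag. Along $\omega$, their total mean vector thus differs from $\bar F$ by at most
$$\sum_a\mathbb EX_a^2\le2\gamma_1\|\bar F\|_1=o(1).$$

Each arm produces at most one record, with probability $p_a<\gamma$. Classify records by stage and level. By the coupling of Le Cam (1960), their counts are within total variation $\sum_ap_a^2=o(1)$ of independent Poisson variables with the same means. Hence $\omega$ occurs with probability $p_\omega(\bar F)+o(1)$. The same approximation holds after deleting any one arm.

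An arm makes at most $h=o(n)$ moves, each with $r\le H+1$. Also, $S-v\sum r$ is a martingale sum with second moment $O_\varepsilon(nv)$, and $nv\ge C_0$. Chebyshev's inequality gives, with probability $1-o(1)$,
$$N=n\nu_\omega+o(n),\qquad S/v=n\rho_\omega+o(n).$$

Wasted pulls have expectation at most $(\gamma/v)\mathbb ES=o(n)$. Lemma 2.2 uses at most $A_0/v\le\gamma h$ pulls per retired arm. At most $N/h$ arms retire on their $h$-th pull, and by (3) the expected number retiring earlier is $O_\varepsilon(1/\gamma)$. The opening involves at most $2k$ arms. The overhead is therefore $o(n)$ with probability $1-o(1)$, and on these events the policy does not halt.

Unless $Y_0<y_0$, we have $\min\{Y,H\}\ge y_\omega$ when $\omega$ occurs. So the part of (11) with $Y$ capped at $H$ attains $n$ times the first sum in (8), up to $o(n)$.

For the part above $H$, fix a node $u$ and an arm $a$. Require that the other arms lead to $u$, produce no record there, make at most $n\nu_u+o(n)$ moves, and incur overhead $o(n)$. This event is independent of arm $a$ and has probability at least $(1-\varepsilon)p_u(\bar F)-o(1)$. Arm $a$ adds only $O(h)$ pulls. If it retires at $u$ with $\theta_a>H$, its excess $\theta_a-H$ is collected on at least $n(1-\nu_u)-o(n)$ pulls.

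These events are disjoint for different pairs $(u,a)$. Summing them recovers $1-\varepsilon$ times the second sum in (8), multiplied by $n$, up to $o(n)$. If the opening already reaches level $H$, then (11) collects $nY_0$, as the game does.

The policy therefore earns at least $(1-\varepsilon)U-o(n)$. Step 1 and (2) show that this is at least $(1-O(\varepsilon))V_n$ when $\gamma$ is small enough. This proves Proposition 4.1. $\square$

### 4.3 Proof of Theorem 3.1(1)

**Step 4 (Reward over the whole horizon).** Horizons $n<1/\varepsilon$ are covered by enlarging $C$. Otherwise apply Proposition 4.1 at horizon $n'=\lfloor(1-2\varepsilon)n\rfloor$. The resulting policy uses $R=O_\varepsilon(1+\log^*\min\{K,n\})$ rounds and at most $(1-\varepsilon)n$ pulls. By (1), it earns $(1-O(\varepsilon))V_n$.

For batch size $b$, pad each round to a multiple of $b$. For delay $d$, insert $d$ arbitrary pulls after each round. The padding fits whenever $b$ or $d$ is at most $\varepsilon n/R$. Rescaling $\varepsilon$ proves the reward guarantees.

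For computation, a sufficiently large $V_n$ excludes the case $n'v<C_0$. The scale, live states and transition laws are found by single-arm dynamic programming. The set $\mathcal C$ is a linear image of the polynomial-size polytope
$$x_u(s)+z_u(s)=z_{{\rm parent}(u)}(s)+\sum_{s'}x_u(s')P^0(s',s),\qquad x,z\ge0,$$
with the initial states as input to the root. A feasible point is implemented by moving with probability $x_u(s)/(x_u(s)+z_u(s))$.

Enumerate a sufficiently fine net of $\mathcal D$, whose size depends only on $\varepsilon$. Use linear programming to retain the points close to $\mathcal C$, and choose one with nearly largest $\Psi$. The nearby point of $\mathcal C$ is a vector $\bar F$ as required in Step 2. $\square$

## 5 A hard environment

We prove Theorem 3.1(2). Put $\delta=\varepsilon/30$ and $c=4/\delta$. The claim is vacuous unless $n>c$. Each of the $n$ arms is *perfect*, with $\theta=1$, with probability $1/n$. Otherwise it has $\theta=\delta$.

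**Online play.** Pull each arm until its first failure, then move to the next. With probability at least $1/5$, one of the first $\lfloor n/4\rfloor$ arms is perfect. Given this, the expected time to reach it is at most $n/2$. Hence $V_n\ge n/10$.

**Play in $R$ rounds.** Define
$$t_0=0,\qquad t_j=t_{j-1}+\lceil2^j\delta^{-t_{j-1}-1}\rceil.$$
An arm pulled at most $t_{j-1}$ times has posterior probability at most $\delta^{-t_{j-1}}/n$ of being perfect. In round $j$, at most $n/(t_j-t_{j-1})$ such arms can be pushed beyond $t_j$ pulls. The probability that one of them is perfect is therefore at most $\delta2^{-j}$.

Summing over rounds shows that, with probability at least $1-\delta$, no perfect arm receives more than $t_R$ pulls. The expected number of perfect arms is 1, so
$$V_n^{(R)}\le2\delta n+t_R.$$

Since $j\le t_{j-1}+1$, we have $t_j+1\le c^{\,t_{j-1}+1}$. Thus $z_j=c(t_j+1)$ satisfies $z_0=c$ and $z_j\le2^{z_{j-1}}$. If $R<\log^*n-\log^*c$, then $z_R<n$ and $t_R<\delta n$. It follows that
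$$V_n^{(R)}\le3\delta n=\varepsilon n/10\le\varepsilon V_n.\qquad\square$$

## 6 Discussion and further directions

We have determined, up to a constant factor, how many batches are needed to approach Bayes-optimal play with Bernoulli arms. In our policy, coordination between arms takes a number of updates that depends only on $\varepsilon$. The growth with $n$ comes entirely from picking a good arm among those that survive screening, and Section 5 shows that this growth is unavoidable.

The result has three limits. First, $C(\varepsilon)$ is very large, so the theorem describes a growth rate rather than a practical schedule. Second, when $V_n$ is below a constant, we prove that the batched policy exists but give no efficient construction. Third, the simulation relies on failures being indistinguishable from one another, which does not hold for general reward distributions. Finding the number of batches needed for general likelihoods, and the right dependence on $\varepsilon$, are natural next steps.
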